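# Holding a Crowd Density of Resolution $1/k$ Takes $k^{4+o(1)}$ Fast Sign-Carrying Robots in a Periodic Workspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the crowd guidance model of Zheng et al., each robot carries a sign that generates a Gaussian velocity field of fixed width. We ask how many robots are needed to maintain a density whose details are much finer than that width. The targets lie between $1/2$ and $3/2$ times the uniform density and have Lipschitz constant $k$. The crowd has constant diffusivity $\sigma$, and the robots have no speed limit. The density must stay within a small fixed pointwise tolerance of the target outside a small fraction of the time. On the torus, the worst-case number of robots is $\sigma k^{4+o(1)}$. The upper bound is attained by density feedback, tolerates bounded disturbances, and also holds in a square room with reflecting walls. If the robots' field must converge to a steady field, the worst-case number is at least $\sigma e^{ck}$ on the torus and $\sigma e^{ck^{2/3}}$ in the room.

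## I. Introduction

A sign is a blunt actuator. Everyone near it is pushed in the same direction, while individual random motion blurs whatever arrangement the robots have produced. Zheng et al. [1] model this by a Fokker–Planck equation whose drift is a sum of Gaussian navigation velocity fields. Their controller steers this sum toward a desired field that becomes steady when the target density is reached. They leave the required number of robots open. We ask how finely such robots can shape a crowd, and whether they should aim for a steady field at all.

Existing counts concern other regimes. The sequel [2] assumes that the robots cover the workspace. Maffettone et al. [3] find the leader mass needed to make a given follower density a steady state. Lama and di Bernardo [4] relate the number of herders to the number of agents herded.

Time-dependent controls can do more, because flows of a few smooth fields approximate general diffeomorphisms [5]–[7]. Those controllability results are qualitative. Control bounds for density transport are known for ReLU fields without diffusion [8], [9], and Cheng et al. [10] describe the minimal approximation time as a sub-Finsler distance. We know of no earlier sharp rate for sustaining a fine density against diffusion with a fixed smooth kernel.

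Several of our tools are classical. We use Moser's transport [11], and we shrink a motion by conjugation, as is common in the study of diffeomorphism groups [12]. The lower bounds follow the logic of data-rate theorems [13] and use the volume contraction argument of Constantin, Foias and Temam [14].

**Contribution statement:** We determine the worst-case exponent for the holding problem of Section III on the torus. If $n/\sigma\ge k^{4+\gamma}$, then $n\ge2$ robots of unrestricted speed can hold every target of resolution $1/k$, on the torus or in a square room (Theorem 1). On the torus, no control can do so if $n/\sigma\le k^{4-\gamma}$ (Theorem 2). Here $\gamma>0$ is arbitrary and $k$ is large. In both workspaces, robots whose field settles need superpolynomially many members (Theorem 3). The main new device is a flow that magnifies one point by a factor of about $k$ while compressing lengths by at most an arbitrarily small power of $k$. It turns a wide sign into a fine actuator without appreciably amplifying the noise.

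## II. Preliminaries

### A. Notations

The workspace $\Omega$ is one of the following:

- **(P)** the torus $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$;
- **(R)** the room $[0,\pi]^2$, with zero-flux walls.

Densities and the norms $\|\cdot\|_p$ refer to normalized area, so the uniform density is $1$. Densities in the room are extended to $\mathbb T^2$ by even reflection. In both cases $e^{t\Delta}$ is then convolution with the periodic heat kernel $G_t$.

Constants $C,c>0$ may depend on fixed parameters, but never on $k$, $n$, $\sigma$ or the target. The integer $k$ is always large. "With high probability" means with failure probability at most $k^{-11}$.

### B. Standard estimates

For a bounded measurable drift $u$, the equation $\partial_tf=\Delta f-\nabla\cdot(uf)$ governs the law of
$$dX=u\,dt+\sqrt2\,dB+d\Lambda ,$$
where $\Lambda$ is the normal reflection term, absent in (P). We use the following facts.

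**(F1)** The propagators are $L^1$ contractions. Probability solutions are positive and continuous for $t>0$. For $t\ge1$ they are bounded above, bounded away from zero, and Hölder continuous, with constants depending only on $\|u\|_\infty$ [15].

**(F2)** A reflected path in a square depends Lipschitz continuously on its driving path, in the supremum norm.

**(F3)** Over a time $t$, the propagators of two drifts $u,u'$ differ in $L^1$ operator norm by at most $\|u-u'\|_\infty\sqrt t$. This follows from Girsanov's theorem and Pinsker's inequality.

**(F4)** If $\|u\|_\infty\sqrt t$ is small and $f(0)\ge0$, then
$$|f(t)-e^{t\Delta}f(0)|\le C\|u\|_\infty\sqrt t\;e^{2t\Delta}f(0).$$
To see this, iterate Duhamel's formula using $G_t\le2G_{2t}$ and $|\nabla G_t|\le Ct^{-1/2}G_{2t}$.

**(F5)** A bounded subset of $C^j(\mathbb T^2)$ is covered by $\exp(Ca^{-2/j})$ uniform balls of radius $a\le1$ [16].

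## III. Problem formulation

Let $\bar K(\xi)=c_0\exp(-|\xi|^2/\eta)$, periodized in (P). Robot $i$ has position $R_i(t)\in\Omega$ and sign angle $\theta_i(t)$. These are locally Lipschitz in time, with no prescribed speed bound. As in [1], the robots are points and
$$v_r(x,t)=\sum_{i=1}^n\bar K(x-R_i(t))\begin{bmatrix}\cos\theta_i(t)\\ \sin\theta_i(t)\end{bmatrix},\qquad
\partial_t\rho=\sigma\Delta\rho-\nabla\cdot\big((v_r+w)\rho\big).$$
We take $\sigma>0$ constant. The field $w$ collects the interaction and avoidance velocities of [1]. It is measurable, unknown to the robots, and satisfies $|w|\le M\sigma$ for a fixed $M\ge0$.

Let $\mathcal T_k$ be the set of probability densities with $1/2\le\rho_*\le3/2$ and $\operatorname{Lip}\rho_*\le k$.

**Definition 1.** A trajectory *$\epsilon$-holds* $\rho_*$ if
$$\limsup_{T\to\infty}\frac1T\big|\{t\le T:\|\rho(t)-\rho_*\|_\infty>\epsilon\}\big|\le\epsilon .$$

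**Problem 1 (Crowd resolution).** For small fixed $\epsilon$, how large must $n$ be for every $\rho_*\in\mathcal T_k$ to be $\epsilon$-held?

From now on we rescale time by $\sigma$. The diffusivity becomes $1$, the disturbance satisfies $|w|\le M$, and the robots' field is $v=v_r/\sigma$. Put $A=n/\sigma$.

## IV. Control design

Fix $0<\delta\le1/100$ and define
$$\zeta=k^{-\delta},\qquad \ell_j=\zeta^j/k,\qquad \tau=\ell_2^2,\qquad r=\ell_3 .$$
The controller works in cycles. It rests for a time $\tau$, and then applies a very short correction that moves each person by a prescribed small displacement.

To rest, $n\ge2$ robots stand together with signs at the angles $2\pi i/n$, which gives $v=0$. To correct, they imitate *available* fields. These are the fields $\int\bar K(\cdot-R)\,d\mathsf m(R)$, where $\mathsf m$ is an $\mathbb R^2$-valued measure on $\Omega$ of total variation at most $A$.

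**Lemma 1.** *Let $n\ge2$, and let $U_t$ be available and piecewise constant on a bounded time interval. For every $a>0$ there is a robot motion, starting and ending at rest, with the following property. For every starting point and disturbance, with probability at least $1-a$, a person's path $X$ stays within $a$ of the path driven by $U_t$, the same Brownian motion, and the same process $w_t=w(X_t,t)$.*

*Proof.* An available field is a uniform limit of convex combinations of the fields obtained by giving all robots one common state $(R,\theta)$. Cycle rapidly through the states of such a combination, with dwell times proportional to the weights and negligible transit times. Then $v$ stays bounded in $C^1$, while $\sup_{x,t}|\int_0^t(v-U)(x,s)\,ds|$ can be made arbitrarily small.

Outside an event of probability $a$, the Brownian path has a fixed modulus of continuity. So $X$ has a modulus independent of the switching rate. Freezing $X$ on short intervals shows that $\int_0^t(v-U)(X_s,s)\,ds$ is uniformly small. Now apply (F2) and Gronwall's inequality. ∎

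### A. Step I: the desired displacement

Call a probability density $\bar\rho$ a *reference* if $C_0^{-1}\le\bar\rho\le C_0$ and $\operatorname{Lip}\bar\rho\le C_0k$. The constant $C_0\ge2$ depends only on $M$ and is chosen in Section IV-D. Write $\mu\approx\bar\rho$ if the two laws can be coupled at distance at most $\ell_5\log k$ outside an event of probability $k^{-10}$.

Given the measured density $\mu$ and the next reference $\bar\rho'$, define
$$\hat\rho=e^{\tau\Delta}\mu,\qquad F=\nabla\Delta^{-1}(\hat\rho-\bar\rho'),\qquad b=F/\bar\rho'. \tag{1}$$

**Lemma 2.** *Let $\bar\rho,\bar\rho'$ be references with $\mu\approx\bar\rho$ and $\|\bar\rho'-\bar\rho\|_{W^{1,\infty}}\le Ck^{-2}$. Then*
$$\|e^{t\Delta}\mu-\bar\rho\|_\infty\le C\zeta\quad\text{for } r^2\le t\le2\tau, \tag{2}$$
$$|b|\le C\ell_4,\qquad \operatorname{Lip}b\le C\zeta^2. \tag{3}$$
*Moreover, there is a $2$-Lipschitz map $S:\Omega\to\Omega$ that pushes $\hat\rho$ to $\bar\rho'$ and satisfies $|S(x)-x-b(x)|\le C\ell_5$.*

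*Proof.* Put $a=\ell_5\log k$. For a smooth kernel $g$, the coupling gives
$$\|g*(\mu-\bar\rho)\|_\infty\le Ca\int\sup_{|y'-y|\le a}|\nabla g(y')|\,dy+2k^{-10}\|g\|_\infty .$$
For $g=G_t$ this is at most $Ca/r\le\zeta$. Also $\|e^{t\Delta}\bar\rho-\bar\rho\|_\infty\le Ck\sqrt t\le C\zeta^2$. This proves (2).

The kernel $g=\nabla\Delta^{-1}G_\tau=-\int_\tau^\infty\nabla G_s\,ds$ satisfies $|\nabla^jg(y)|\le C(\ell_2+|y|)^{-1-j}$ for $j\le2$. Hence $F_0=g*(\mu-\bar\rho)$ obeys
$$|F_0|\le Ca\log k\le\ell_4,\qquad |DF_0|\le Ca/\ell_2\le\zeta^2 .$$
Now write
$$F=F_0+\int_0^\tau e^{s\Delta}\nabla\bar\rho\,ds+\nabla\Delta^{-1}(\bar\rho-\bar\rho').$$
The middle term is at most $Ck\tau=C\ell_4$, and its derivative is at most $Ck\sqrt\tau=C\zeta^2$. The last term is $O(k^{-2})$ in $C^1$. So $F$ satisfies the bounds in (3).

For $0\le s\le1$, set $\rho_s=(1-s)\hat\rho+s\bar\rho'$ and $b_s=F/\rho_s$. By (2), $\rho_s\ge c$ and $|\rho_s-\bar\rho'|\le C\zeta$. Since $e^{\tau\Delta/2}\mu$ is bounded, $|\nabla\rho_s|\le C/\ell_2$. Thus every $b_s$, including $b_1=b$, satisfies (3), and $|b_s-b|\le C\ell_5$.

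We have $\partial_s\rho_s+\nabla\cdot(\rho_sb_s)=0$, so the time-one map $S$ of $b_s$ has the stated properties. In (R) it preserves $\Omega$, because $F$ is tangent to the walls by symmetry. ∎

### B. Step II: magnify, push, and return

We first produce the displacement $b$ with fields of bounded degree. On $[-\pi,\pi]$, let $\chi(x)=\cos^2(x/2)$ in (P) and $\chi(x)=1-x^2/\pi^2$ in (R). Let $\bar\chi$ be the mean of $\chi^m$, and define
$$z(x)=\int_0^x\frac{\chi(y)^m-\bar\chi}{1-\bar\chi}\,dy,\qquad \delta_0=\frac{\bar\chi}{1-\bar\chi}.$$
Fix $m$ so large that $\delta_0\le\delta/5$. The function $z$ is a trigonometric polynomial in (P) and a polynomial in (R). It is odd, it is concave on $[0,\pi]$, and
$$z(0)=z(\pi)=0,\qquad z'(0)=1,\qquad z'(\pi)=-\delta_0,\qquad -\delta_0\le z'\le1 .$$
Its flow $\varphi_t$ therefore expands at rate $1$ at the origin and nowhere contracts faster than $\delta_0$.

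Let $\psi_t=\varphi_{-t}$ and $T=\log(1/r)$. We have $0<\psi_t'\le e^{\delta_0t}$ and
$$\frac{\psi_t''}{\psi_t'}=-\int_0^tz''(\psi_s)\,\psi_s'\,ds. \tag{4}$$
Since $T\le2\log k$, it follows that
$$\psi_t'+|\psi_t''|\le1/\zeta\qquad(0\le t\le T). \tag{5}$$

Put $q=1+1/\delta_0$ and $V=\chi^N$, for a fixed integer $N\ge5q+1$. Define
$$\alpha(y)=V(\varphi_Ty),\qquad\beta(y)=V(\varphi_Ty)\,\psi_T'(\varphi_Ty).$$

**Lemma 3.** *On $[-\pi,\pi]$,*
$$\alpha+r|\alpha'|+\beta/r+|\beta'|\le C(1+|y|/r)^{-4}.$$
*For $|y|\le r$, we have $\alpha\ge c$ and $\beta\ge cr$.*

*Proof.* On $(-\pi,\pi)$ let $H(x)=x\exp\int_0^x(1/z(y)-1/y)\,dy$. Then $zH'=H$, so $H(\varphi_ty)=e^tH(y)$. Because $0<z(y)\le y$ on $(0,\pi)$, we have $|H(x)|\ge|x|$ and $H'\ge1$.

The zeros of $z$ at $\pm\pi$ are simple with slope $-\delta_0$. Hence $1+|H|+H'\le C(\pi-|x|)^{-q}$. By the choice of $N$,
$$(V+|V'|)H'\le C(1+|H|)^{-4}.$$
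Let $x=\varphi_Ty$. Then $|H(x)|\ge|y|/r$ and $\varphi_T'\le1/r$. Also
$$\psi_s'(x)=e^{-s}H'(x)/H'(\psi_sx)\le e^{-s}H'(x).$$
In particular $\psi_T'(x)\le rH'(x)$, and (4) gives $|\psi_T''/\psi_T'|(x)\le CH'(x)$. The upper bounds now follow from
$$\alpha'(y)=V'(x)\varphi_T'(y),\qquad \beta'(y)=V'(x)+V(x)\psi_T''(x)/\psi_T'(x).$$
If $|y|\le r$, then $|x|\le1$ and $\psi_T'(x)\ge r$, which gives the lower bounds. ∎

In case (R), the next lemma takes place in the plane without walls. It assumes that $b$ vanishes for $|x|>2$ and that the starting point satisfies $|X_0|\le1.1$.

**Lemma 4.** *Let $b$ satisfy (3). There is a field $U_t$, piecewise constant on $[0,\ell_8^2]$, with the following properties.*

1. *It is a trigonometric polynomial in (P) and a polynomial in (R). Its degree depends only on $\delta$, and its coefficients are at most $Ck^4\zeta^{-24}\log k$.*
2. *Suppose $dX=(U_t(X)+w_t)\,dt+\sqrt{2\nu}\,dB$, with $\nu\le\zeta^{-2}$ and $w_t$ adapted, $|w_t|\le C/\zeta$. Then, with high probability, the endpoint is within $C\ell_5$ of $X_0+b(X_0)$. In (R), the path also stays in $\{|x|\le7\}$.*

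*Proof.* On $Q=[-\pi,\pi]^2$ put $u_1(y)=\beta(y_1)\alpha(y_2)$ and $u_2(y)=\alpha(y_1)\beta(y_2)$. Extend them periodically in (P) and by zero in (R). Lemma 3 gives
$$u_j+r|\nabla u_j|\le Cr\,\Theta,\qquad \Theta(y)=(1+|y|/r)^{-4},\qquad I:=\int_Qu_j\,dy\ge cr^3,$$
where $dy$ is Lebesgue measure.

Take a square grid of mesh $a\in[\ell_4/2,\ell_4]$, with $2\pi/a$ an integer. For each grid point $p$, set $c_{p,j}=a^2b_j(p)/I$, so that $|c_{p,j}|\le C\zeta^3$. Comparing sums with integrals gives
$$a^2\sum_p\Theta(y-p)\le Cr^2,\qquad a^2\sum_p|y-p|\,\Theta(y-p)\le Cr^3,$$
$$\Big|a^2\sum_pu_j(y-p)-I\Big|\le Car^2 .$$
Consequently,
$$\sum_{p,j}|c_{p,j}|\sup_{|y'-y|\le r}\big(u_j+r|\nabla u_j|\big)(y'-p)\le C\ell_4, \tag{6}$$
$$\Big|\sum_pc_{p,j}u_j(y-p)-b_j(y)\Big|\le C\zeta^2r+C\ell_4a/r\le C\ell_5. \tag{7}$$

Visit the points $p$ with $b(p)\neq0$ one after another. At each of them, apply three flows:

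- the field $Z_p=(z(x_1-p_1),z(x_2-p_2))$ for time $T$;
- the field $V(x_1-p_1)V(x_2-p_2)\,(c_{p,1},c_{p,2})$ for time $1$;
- the field $-Z_p$ for time $T$.

The total flow time is at most $C\ell_4^{-2}\log k$. Speeding the sequence up to last $\ell_8^2$ gives property 1.

During the visit to $p$, let $s(t)\in[0,T]$ be the net flow time of $Z_p$ so far. Put $Y_t=p+\Psi_{s(t)}(X_t-p)$, where $\Psi_s=\psi_s\times\psi_s$. The process $Y$ is continuous and equals $X$ between visits. Stop it when $|Y_t-Y_0|$ reaches $r$. In (R) we have $|Y_t-p|<\pi$ until then, so $X_t\in p+Q$ and $|X_t|\le7$.

In Itô's formula for $Y$, the fields $\pm Z_p$ cancel, and the middle field becomes $(c_{p,j}u_j(Y-p))_{j=1,2}$. The remaining terms are
$$\mathcal N_t=\int_0^t(D\Psi\,w_s+\nu\Delta\Psi)\,ds+\sqrt{2\nu}\int_0^tD\Psi\,dB .$$
By (5), the first integral is at most $C\zeta^{-3}\ell_8^2\le\ell_5$. The second has quadratic variation at most $C\zeta^{-4}\ell_8^2=C\ell_6^2$. By the exponential martingale inequality, $\sup_t|\mathcal N_t|\le2\ell_5$ with high probability.

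On this event, (6) gives $|Y_t-Y_0|\le C\ell_4<r$, so the stopping time is not reached. By (6) again, replacing $Y_t$ by $Y_0$ in all the middle flows changes the endpoint by at most $C\ell_4^2/r=C\ell_5$. Now (7) proves property 2. ∎

### C. Step III: realization by the robots

**Lemma 5.** *Let $n\ge2$ and $A\ge k^{4+26\delta}$, and let $b,S$ be as in Lemma 2. There is a robot motion of duration at most $4\ell_8^2$ that takes a person from any $x\in\Omega$ to within $C\ell_5$ of $S(x)$, with probability at least $1-k^{-10}$.*

*Proof.* By Lemma 1 it suffices to use available fields.

In (P), all Fourier coefficients of $\bar K$ are nonzero. Dividing by finitely many of them shows that the field $U_t$ of Lemma 4 is available. This settles (P).

In (R), move the origin to the center of the room. We contract the crowd, apply Lemma 4 near the origin, and expand again.

*The contraction.* The field $-\int_{|R|\le1}\bar K(x-R)R\,dR$ is radial and points inward. A positive multiple of it has the form $Z(x)=-xf(|x|^2)$, with $f$ smooth, $f>0$ and $f(0)=1$. Let $\Phi_t$ be its flow. On the disc $\mathbb D=\{|x|\le\pi\}\supset\Omega$, we have $|\Phi_t|\le Ce^{-ct}$.

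The matrix $J=e^tD\Phi_t$ solves $\dot J=(\mathrm{Id}+DZ(\Phi_t))J$, whose coefficient is $O(e^{-ct})$. So $J$ and $J^{-1}$ are bounded uniformly in $t$. The spatial derivative of $J$ solves the same equation with a source $O(e^{-t})$, so it is bounded too.

Let $L=\operatorname{Lip}(Z|_{\mathbb D})$. Choose an integer $D\ge L$ that is at least the degree in Lemma 4, and put $\lambda=\zeta^{1/D}$. For a suitable $T_0=\log(C/\lambda)$, the map $\Xi=\Phi_{T_0}/\lambda$ sends $\mathbb D$ onto a disc of radius at most $1$. It is bi-Lipschitz and $C^2$ with constants independent of $k$. Also $e^{LT_0}\le C/\zeta$.

*The effect of noise and walls.* Run $\pm Z$ for flow time $s\le T_0$, sped up to last $\ell_8^2$. These fields are available. If a noiseless trajectory $x_t$ stays in $\Omega$, then with high probability the endpoints satisfy
$$|X_{\rm end}-x_{\rm end}|\le e^{Ls}\big(|X_0-x_0|+\ell_7\big). \tag{8}$$
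Indeed, apply Itô's formula to $g=(|X_t-x_t|^2+\ell_8^2)^{1/2}$. The reflection term is nonpositive by convexity. The disturbance and the second-order term contribute at most $C\ell_8$, and the martingale has quadratic variation at most $2\ell_8^2$. Discounting $g$ at rate $L$ in flow time gives (8).

*First stage.* Run $Z$ for flow time $T_0$. By (8), the person ends within $C\ell_6$ of $\Phi_{T_0}(x)$. In the coordinates $x'=x/\lambda$, this is within $C\ell_5$ of $\Xi(x)$.

*Second stage.* Define $b'(\Xi x)=D\Xi(x)b(x)$ on $\Xi(\mathbb D)$. Extend it by radial projection and a cutoff, so that it vanishes for $|x'|>2$ and satisfies (3). Lemma 4 supplies a polynomial field $U_t(x')$. In the original coordinates this is $\lambda U_t(x/\lambda)$, whose coefficients are at most $Ck^4\zeta^{-25}\log k$.

For every fixed $m'$, the $m'$-jets at $0$ of the functions $\bar K(\cdot-R)$, $R\in\Omega$, span all jets. Otherwise a nonzero constant-coefficient differential operator would annihilate $\bar K$ on an open set. By analyticity it would do so everywhere, which the Fourier transform excludes.

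So each monomial agrees to order $m'$ with a fixed finite combination of robot fields. The resulting approximation of $\lambda U_t(x/\lambda)$ is available. Its error on $\{|x|\le8\lambda\}$ is at most $Ck^5\lambda^{m'}$, which is below $1$ for a large fixed $m'$.

Until $|x'|$ reaches $8$, the person therefore obeys the equation of Lemma 4, with $\nu=\lambda^{-2}$ and $|w_t|\le(M+1)/\lambda$. With high probability that radius is never reached, and the endpoint is
$$\Xi x+b'(\Xi x)+O(\ell_5)=\Xi(Sx)+O(\ell_5).$$
In the original coordinates, it equals $\Phi_{T_0}(y)$ for some $y$ with $|y-Sx|\le C\ell_5$.

*Third stage.* Run $-Z$ for flow time $T_0-1$. The noiseless path from $\Phi_{T_0}(y)$ to $\Phi_1(y)$ stays in $\Omega$, since $\Phi_1(\Omega)$ is a compact subset of the interior. By (8), the person ends within $C\ell_5$ of $\Phi_1(Sx)$. Finally run $-Z$ for flow time $1$, and apply (8) to the path from $\Phi_1(Sx)$ to $Sx$. ∎

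### D. The closed loop

**Theorem 1.** *Consider (P) or (R), and fix $\gamma,\epsilon>0$. For all sufficiently large $k$, suppose that $n\ge2$ and $n/\sigma\ge k^{4+\gamma}$. Then for every $\rho_*\in\mathcal T_k$ there is a sampled density feedback that $\epsilon$-holds $\rho_*$, for every initial density and every admissible disturbance.*

*Proof.* Take $\delta=\min(\gamma/26,1/100)$. Bring the robots to rest and wait one unit of time. By (F1), the density $\mu_{-1}$ is then bounded above and below by positive constants depending only on $M$. So $\bar\rho_0=e^{k^{-2}\Delta}\mu_{-1}$ is a reference for a suitable $C_0$.

Wait a further time $k^{-2}$. By (F2), the disturbance displaces each path by at most $Ck^{-2}$, so the new density satisfies $\mu_0\approx\bar\rho_0$. Define the references
$$\bar\rho_i=\bar\rho_0+\min(1,ik^{-3})(\rho_*-\bar\rho_0).$$

Suppose cycle $i$ begins with density $\mu_i\approx\bar\rho_i$. Compute $b$ from (1), with $\mu=\mu_i$ and $\bar\rho'=\bar\rho_{i+1}$. Rest for time $\tau$, then apply Lemma 5.

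At the end of the rest, a person is within $C\tau\le\ell_5$ of the position $\hat X$ that the same Brownian path would give without disturbance. The law of $\hat X$ is $\hat\rho$, so the law of $S(\hat X)$ is exactly $\bar\rho_{i+1}$. With probability at least $1-k^{-10}$, the person finishes the cycle within $C\ell_5\le\ell_5\log k$ of $S(\hat X)$. Hence $\mu_{i+1}\approx\bar\rho_{i+1}$, and errors do not accumulate.

For $i\ge k^3$ the reference is $\rho_*$. By (2) and (F4), $\|\rho-\rho_*\|_\infty\le C\zeta$ between the times $r^2$ and $\tau$ of each such cycle. The rest of the cycle is a fraction at most $(r^2+4\ell_8^2)/\tau\le2\zeta^2$ of its length. Both bounds are below $\epsilon$ for large $k$. ∎

## V. Lower bounds

### A. A held pattern must be encoded in the recent control

For a robot motion and a time window, let $P^0$ denote the propagator over that window with drift $v$ alone.

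**Lemma 6.** *Consider (P) or (R). There are absolute constants $\epsilon_0\in(0,1/4)$ and $C_1$, and for each large $k$ a family $\mathcal F\subset\mathcal T_k$ of smooth targets with $\|\rho_*\|_{C^j}\le C_jk^j$, with the following property.*

*Put $\tau_1=C_1k^{-2}$ and consider a class of robot motions. Suppose that the sufficiently late windows of length $\tau_1$ of these motions can be labeled with fewer than $e^{k^2/16}$ labels, so that any two windows with the same label satisfy*
$$\|P^0\rho_*-P'^0\rho_*\|_1\le\epsilon_0\qquad\text{for all }\rho_*\in\mathcal F. \tag{9}$$
*Then some member of $\mathcal F$ is not $\epsilon_0$-held by any motion in the class, whatever the initial density and disturbance.*

*Proof.* *The targets.* Fix a nonzero smooth function $\phi$ supported inside the unit square, with mean zero, $|\phi|\le1/2$ and $|\nabla\phi|\le1$. Tile $[0,1]^2$ by $k^2$ squares with lower left corners $p$, and consider the densities $1+\sum_p\pm\phi(k(x-p))$. By the Varshamov–Gilbert bound, there are at least $e^{k^2/8}$ sign patterns that differ pairwise in at least $k^2/4$ places. They give a family $\mathcal F$ whose pairwise $L^1$ distances exceed $12\epsilon_0$, for an absolute $\epsilon_0\in(0,1/4)$.

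*A good window.* Suppose a trajectory $\rho$ $\epsilon_0$-holds $\rho_*\in\mathcal F$. Call a time good if $\|\rho(t)-\rho_*\|_\infty\le\epsilon_0$. At good times, $1/4\le\rho\le2$.

Consider the times $t$ such that $t$ is bad, or $t+\tau_1$ is bad, or more than half of $[t,t+\tau_1]$ is bad. They have upper density at most $4\epsilon_0<1$. So there are arbitrarily late windows $[t_0,t_1]$ of length $\tau_1$ that have good endpoints and are at least half good. Fix one, and let $P$ be its propagator with drift $v+w$. By (F1),
$$\|P\rho_*-\rho_*\|_1\le2\epsilon_0. \tag{10}$$

*The window forgets all but a few modes.* For two solutions $f,g$ of the same linear equation as $\rho$, integration by parts gives
$$\frac d{dt}\int\frac{fg}{\rho}=-2\int\rho\,\nabla\frac f\rho\cdot\nabla\frac g\rho .$$
The drift does not appear on the right. Thus $P$ is a contraction from $L^2(\rho(t_0)^{-1})$ to $L^2(\rho(t_1)^{-1})$.

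Let $\Gamma(t)$ be the Gram determinant of $m\ge2$ solutions $f_i$ in $L^2(\rho(t)^{-1})$. While it is nonzero,
$$\frac d{dt}\log\Gamma=-2\sum_{i=1}^m\int\rho|\nabla h_i|^2 ,$$
where $(h_i)$ is an $L^2(\rho)$-orthonormal basis of the span of the functions $f_i/\rho$. At a good time, the min-max principle bounds this sum below by $1/8$ of the sum of the first $m$ eigenvalues of $-\Delta$. That is at least $cm^2$.

Therefore the singular values of $P$ satisfy $s_1\cdots s_m\le e^{-cm^2\tau_1}$, and so $s_m\le e^{-cm\tau_1}$. Choose $m=\lceil C/\tau_1\rceil$ such that $3s_m\le\epsilon_0$.

Every member of $\mathcal F$ has norm at most $3$ in the initial space, and the norm of the final space dominates the $L^1$ norm. So $P\mathcal F$ lies within $\epsilon_0$ of a ball of radius $3$ in a space of dimension at most $m$. It is therefore covered by $(7/\epsilon_0)^m$ balls of $L^1$ radius $2\epsilon_0$. Fix $C_1$ so large that this number is at most $e^{k^2/16}$.

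*Counting.* Give each held target the label of its chosen window. Suppose $\rho_*'$ has the same label as $\rho_*$. Combining (9), (F3), and (10) for $\rho_*'$ gives
$$\|P\rho_*'-\rho_*'\|_1\le\epsilon_0+2M\sqrt{\tau_1}+2\epsilon_0\le4\epsilon_0 .$$
So $\rho_*'$ is within $6\epsilon_0$ of the center of one of the covering balls. By separation, each center accounts for at most one target. Each label thus serves at most $e^{k^2/16}$ targets, and fewer than $e^{k^2/8}$ targets are held in all. ∎

### B. Arbitrary robot motions

Fast robots generate an infinite-dimensional family of controls in any window. We show that the crowd can distinguish only $\exp(\tau_1A^{1+o(1)})$ of them.

**Theorem 2.** *Consider (P), and fix $\gamma>0$. For all sufficiently large $k$, there is a smooth $\rho_*\in\mathcal T_k$ that is not $\epsilon_0$-held by any team with $n/\sigma\le k^{4-\gamma}$. This holds for every robot motion, initial density and admissible disturbance.*

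*Proof.* We may assume $\gamma\le1$. Put $A_1=k^{4-\gamma}\ge k^2$, so that $\|v(t)\|_{C^j}\le C_jA_1$ for all $j$. We construct labels for Lemma 6.

*Regularity.* Let $f$ solve the equation with drift $v$, starting from a member of $\mathcal F$. The energy estimate is
$$\frac d{dt}\|f\|_{H^j}^2\le C_jA_1\|f\|_{H^j}^2-2\|\nabla f\|_{H^j}^2 .$$
The Fourier coefficients of $f$ have modulus at most $1$. Splitting them at a frequency $\omega\ge1$ gives
$$\|f\|_{H^j}^2\le C\omega^{2j+2}+\omega^{-2}\|\nabla f\|_{H^j}^2 .$$
With $\omega^2=(C_j+1)A_1$, we obtain $\frac d{dt}\|f\|_{H^j}^2\le-A_1\|f\|_{H^j}^2+CA_1^{j+2}$. Initially $\|f\|_{H^j}^2\le CA_1^j$. By Sobolev embedding, at all times and with new constants,
$$\|f\|_{C^j}\le C_jA_1^{(j+3)/2}. \tag{11}$$

*One short step.* Put $\kappa=\gamma/8$. Divide the window into $J=\lceil\tau_1A_1^{1+\kappa}\rceil$ equal steps of length $h\le A_1^{-1-\kappa}$. On one step $[0,h]$, let $\mathsf T_s$ be the push-forward by the flow of $v$ from time $0$ to time $s$. Let $P_s$ be the propagator with drift $v$ from $s$ to $h$.

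Since $A_1h\le1$, the flow maps and their inverses are bounded in every $C^j$. Hence $L_s=\mathsf T_s^{-1}\Delta\mathsf T_s$ is a second-order differential operator with coefficients bounded in every $C^j$. Duhamel's formula reads
$$P_s\mathsf T_sg=\mathsf T_hg+\int_s^hP_{s'}\mathsf T_{s'}L_{s'}g\,ds' .$$
Iterating it $q=\lceil5/\kappa\rceil$ times gives
$$P_0f=\mathsf T_h\sum_{j<q}\int_{0<s_1<\dots<s_j<h}L_{s_j}\cdots L_{s_1}f\,ds+E,\qquad\|E\|_1\le Ch^q\|f\|_{C^{2q}} .$$
For $f$ satisfying (11), we get $\|E\|_1\le CA_1^{3/2-q\kappa}\le CA_1^{-3}$. The main term has the form
$$\sum_{|\mathbf j|\le2q}a_{\mathbf j}\cdot(\partial^{\mathbf j}f)\circ\psi ,$$
where $\psi$ is the inverse flow map at time $h$. The finitely many functions $a_{\mathbf j}$ and $\psi-\mathrm{id}$ are bounded in every $C^j$, uniformly over all controls.

*The labels.* Label the step by recording these functions to uniform accuracy $A_1^{-q-5}$. By (F5) with a large fixed $j$, this takes at most $\exp(CA_1^\kappa)$ labels. Suppose two steps have the same label and $f$ satisfies (11). Then the two images of $f$ differ in $L^1$ by at most
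$$CA_1^{-q-5}\|f\|_{C^{2q+1}}+CA_1^{-3}\le CA_1^{-3}.$$

Label the window by the list of its step labels. Telescope the difference of two products of step propagators, using (11) for the intermediate solutions and $L^1$ contraction for the later steps. Equal labels give an error at most $CJA_1^{-3}\le\epsilon_0$, which is (9).

The logarithm of the number of window labels is at most
$$CJA_1^\kappa\le Ck^{-2}A_1^{1+2\kappa}=Ck^{2-\gamma^2/4}<k^2/16 .$$
Lemma 6 completes the proof. ∎

**Corollary 1.** *In (P), fix $\sigma$, $M$ and $0<\epsilon\le\epsilon_0$. The least number of robots that can $\epsilon$-hold every target in $\mathcal T_k$ is $k^{4+o(1)}$ as $k\to\infty$.*

### C. Robots that settle

Say that a motion *settles* if $v_r(\cdot,t)$ converges uniformly as $t\to\infty$. Static signs are a special case.

**Theorem 3.** *There is $c>0$, depending only on the kernel, such that the following holds for all sufficiently large $k$. Some smooth $\rho_*\in\mathcal T_k$ is not $\epsilon_0$-held by any settling motion with*
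$$n/\sigma\le e^{ck}\ \text{ in (P)},\qquad n/\sigma\le e^{ck^{2/3}}\ \text{ in (R)},$$
*whatever the initial density and admissible disturbance.*

*Proof.* Let $A_1$ be the stated bound on $n/\sigma$. We cover the possible fields $v$ by uniform balls of radius $1$.

In (P), the Fourier coefficient of $v$ at $j$ is at most $CA_1e^{-\eta|j|^2/4}$. It suffices to record $C\log A_1$ coefficients, each with $C\log A_1$ bits. So $\exp(C\log^2A_1)$ balls suffice.

In (R), $v$ is entire and is bounded by $CA_1$ on the complex polydisc of radius $10$ about the center of the room. It suffices to record its Taylor polynomial of degree $C\log A_1$, with $C\log A_1$ bits per coefficient. So $\exp(C\log^3A_1)$ balls suffice.

For small $c$, both numbers are below $e^{k^2/16}$. Label the late windows of a settling motion by a ball containing its limit field. On sufficiently late windows with equal labels, the drifts differ by at most $4$. Then (F3) gives (9), and Lemma 6 applies. ∎

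### D. Discussion

The exponent has a simple reading. A target has about $k^2$ independent cells, and diffusion erases them about $k^2$ times per unit time. The team can rewrite about $A$ cells per unit time. On the torus, the argument uses only that $\bar K$ is smooth and has no vanishing Fourier coefficient, so Corollary 1 holds for every such kernel.

It is asserted in [1] that a single robot with unbounded inputs can stabilize the density. By (F1), convergence in $L^2$ implies uniform convergence. Theorem 2 therefore shows that the periodic version of this assertion fails for some smooth targets, for any fixed number of robots. The argument in [1] needs the $3n$ integrals in its control law to vanish together only when the velocity error is zero. Finitely many linear conditions do not ensure this.

Our results have three limits.

1. The lower bound $k^{4-o(1)}$ is proved only on the torus, because reflection destroys the smooth expansion used in Theorem 2.
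2. All the lower bounds use the pointwise tolerance. An $L^2$ tolerance would allow thin empty corridors that might store the pattern, and the exponent could then be smaller.
3. The controller leaves the target during short bursts. It uses coincident robots, very high speeds, and the additivity of the fields in [1]. It establishes what the model permits and is not proposed for deployment.

## VI. Conclusion

We determined how many sign-carrying robots are needed to hold a diffusing crowd pointwise near an arbitrary target of resolution $1/k$ for most of the time. On the torus, and without a speed limit, the number is $k^{4+o(1)}$. The same number suffices in a square room, while designs that converge to a steady navigation field need superpolynomially many robots in both settings. The optimal exponents with walls or with an $L^2$ tolerance remain open, as does the cost of staying near the target at all times.

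## References

[1] T. Zheng, Z. Yuan, M. Nayyar, A. R. Wagner, M. Zhu, and H. Lin, "Multi-robot-assisted human crowd evacuation using navigation velocity fields," arXiv:2209.09795, 2022.

[2] T. Zheng, Z. Yuan, M. Nayyar, A. R. Wagner, M. Zhu, and H. Lin, "Multi-robot-guided crowd evacuation: Two-scale modeling and control," arXiv:2302.14752, 2023.

[3] G. C. Maffettone, A. Boldini, M. Porfiri, and M. di Bernardo, "Leader-follower density control of spatial dynamics in large-scale multi-agent systems," *IEEE Trans. Autom. Control*, vol. 70, pp. 6783–6798, 2025.

[4] A. Lama and M. di Bernardo, "Shepherding and herdability in complex multiagent systems," *Phys. Rev. Research*, vol. 6, L032012, 2024.

[5] A. Agrachev and M. Caponigro, "Controllability on the group of diffeomorphisms," *Ann. Inst. H. Poincaré C*, vol. 26, 2009.

[6] A. Agrachev and A. Sarychev, "Control on the manifolds of mappings with a view to the deep learning," *J. Dyn. Control Syst.*, vol. 28, 2022.

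[7] A. Scagliotti, "Deep learning approximation of diffeomorphisms via linear-control systems," arXiv:2110.12393, 2021.

[8] D. Ruiz-Balet and E. Zuazua, "Control of neural transport for normalizing flows," arXiv:2307.07817, 2023.

[9] A. Álvarez-López, B. Geshkovski, and D. Ruiz-Balet, "Constructive approximate transport maps with normalizing flows," arXiv:2412.19366.

[10] J. Cheng, Q. Li, T. Lin, and Z. Shen, "Deep learning and the rate of approximation by flows," arXiv:2603.15363, 2026.

[11] J. Moser, "On the volume elements on a manifold," *Trans. Amer. Math. Soc.*, vol. 120, 1965.

[12] D. Calegari and M. Freedman, "Distortion in transformation groups," *Geom. Topol.*, vol. 10, 2006.

[13] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[14] P. Constantin, C. Foias, and R. Temam, "Attractors representing turbulent flows," *Mem. Amer. Math. Soc.*, no. 314, 1985.

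[15] D. G. Aronson, "Non-negative solutions of linear parabolic equations," *Ann. Scuola Norm. Sup. Pisa*, vol. 22, 1968.

[16] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.
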